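\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.15in]{geometry}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}[lemma]{Definition}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{remark}[lemma]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathcal{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\RV}{\mathrm{RV}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Fix}{Fix}

\title{\sf A short proof of convergence rates for quasi-cyclic algorithms
under Karamata regularity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liu and Louren\c{c}o obtained a convergence rate for quasi-cyclic iterations of
averaged operators under error bounds that need not be H\"olderian. We give a
short, self-contained proof of their theorem. Each iterate is viewed as the
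barycenter of finitely many points, and the variance of these points controls
both the step and the active residuals. One application of the Cauchy--Schwarz
inequality then gives the recurrence behind the rate. The proof works in any
Hilbert space and more than halves the constant in the recurrence. We also
recover their asymptotic estimates of the rate, and their result on definable
operators, with two elementary lemmas in place of Karamata theory.
\end{abstract}

\section{Introduction}

Let $T_1,\ldots,T_m$ be $\alpha$-averaged operators on a Euclidean space $\E$,
where $\alpha\in(0,1)$. We are concerned with the problem
\begin{equation}\label{eq:problem}
\text{find}\quad x\in F:=\bigcap_{i=1}^m\Fix T_i,
\end{equation}
which is assumed to have a solution. A \emph{quasi-cyclic algorithm} applies a
convex combination of the $T_i$ at each step, and uses every operator at least
once in any $s$ consecutive steps. The question is how quickly its iterates
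$x^k$ approach $F$.

Bauschke, Noll and Phan \cite[Theorem~6.1]{BNP15} proved linear convergence
under linear regularity assumptions, with techniques that go back to
\cite{BB96}. Borwein, Li and Tam \cite{BLT17} treated the H\"olderian case.
Building on their work on feasibility problems \cite{LL20}, Liu and
Louren\c{c}o then introduced \emph{Karamata regularity}, which also admits error
bounds involving logarithms. Their main convergence theorem
\cite[Theorem~3.7]{LL24} says that either the convergence is finite or
\[
\dist^2(x^k,F)\le
\Phi^{-1}\big(\Phi(\dist^2(x^0,F))+\lfloor k/s\rfloor\big),
\]
where $\Phi$ is an explicit integral built from the error bound. Our purpose is
to give a simpler proof of this theorem.

General error bounds are also studied in \cite{KLN} and \cite{YJLY}, in abstract
settings where control of the residuals is a hypothesis. In
\cite[Theorem~4.1]{KLN}, one must supply a bound on the time needed to reach a
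small residual. In \cite[Theorem~2]{YJLY}, the length of every step must control
the residual, whereas a quasi-cyclic step can be zero at a point outside $F$.

For quasi-cyclic algorithms, the work therefore lies in bounding all the
residuals $\|x^k-T_ix^k\|$ by the decrease of $\dist^2(\cdot,F)$ over the next
$s$ steps. The proofs in \cite{BNP15,BLT17,LL24} share a pattern. They quote the
descent inequality for an averaged operator, transfer it to convex combinations,
estimate the active residual and the step lengths separately, and recombine the
two estimates. We work instead with the nonexpansive maps $R_i$ in
$T_i=(1-\alpha)I+\alpha R_i$, and we measure distances from the \emph{next}
iterate. The point $x^{k+1}$ is a barycenter of $x^k,R_1x^k,\ldots,R_mx^k$, so
$\dist^2(\cdot,F)$ drops by at least the variance of these points. Every length
that we need already occurs in one of these variances, and the intermediate
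estimates disappear.

We keep two ideas from earlier work. Comparing $x^k$ with a nearby iterate at
which $T_i$ is active comes from \cite{BB96,BNP15}. Solving the resulting
recurrence by an integral is done as in \cite{LL20,LL24}; see also \cite{AG97}
for an older use of this device.

\subsection{Our contributions}
\begin{itemize}
\item[-] Theorem~\ref{theo:rate} contains \cite[Theorem~3.7]{LL24} and allows a
smaller constant. Its proof needs only identity \eqref{eq:var} and the
definitions in \eqref{eq:Phi}. It uses no quoted result on averaged operators,
no projection and no compactness.

\item[-] Theorems~\ref{theo:index} and~\ref{theo:tight} give the asymptotics of
$\Phi^{-1}$ found in \cite[Theorems~3.10 and~3.14]{LL24}, which make the rate
concrete. The original proofs rely on Karamata's integral theorem, Potter's
bounds, conjugate slowly varying functions and the theory of rapid variation.
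Ours use Lemmas~\ref{lem:growth} and~\ref{lem:inverse}, each proved in a few
lines. Some assumptions at the extreme indices $0$ and $1$ turn out to be
unnecessary.

\item[-] Lemma~\ref{lem:growth} also yields a short proof of
\cite[Theorem~5.5]{LL24}, on the Karamata regularity of definable operators.
\end{itemize}

Section~\ref{sec:prelim} collects the tools. The main theorem is proved in
Section~\ref{sec:general}, and the rest of Section~\ref{sec:rates} evaluates the
rate. Section~\ref{sec:definable} deals with definable operators.

\section{Preliminaries}\label{sec:prelim}

An operator $T$ is \emph{$\alpha$-averaged} if $T=(1-\alpha)I+\alpha R$ with $R$
nonexpansive. In that case $\Fix T=\Fix R$, and this set is closed. If
$\bar y=\sum_ip_iy_i$ is a convex combination of points of $\E$, then
\begin{equation}\label{eq:var}
\|\bar y-z\|^2+\sum_ip_i\|y_i-\bar y\|^2=\sum_ip_i\|y_i-z\|^2,
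\qquad\forall\,z\in\E.
\end{equation}
This is the classical \emph{variance identity}. To check it, expand
$\|(y_i-\bar y)+(\bar y-z)\|^2$ and note that $\sum_ip_i(y_i-\bar y)=0$. Its
two-point case underlies the usual descent inequality for averaged operators
\cite[Chapter~4]{BC17}.

Let $f:(0,a]\to[0,\infty)$ be nondecreasing with $f(0_+)=0$, and fix $\delta>0$.
Following \cite{LL24}, we put
\begin{equation}\label{eq:Phi}
f^-(y):=\sup\{t\in(0,a]\mid f(t)<y\},\qquad
\Phi_f(y):=\int_y^\delta\frac{dt}{f^-(t)},\qquad y>0.
\end{equation}
The function $f^-$ is nondecreasing with values in $(0,a]$. Hence $\Phi_f$ is
finite, continuous and strictly decreasing. Nothing else in this section is
needed for Theorem~\ref{theo:rate}.

\paragraph{Regular variation.}
We set $1/0=\infty$ and $1/\infty=0$. The symbol $\lambda^\infty$ means $0$, $1$
or $\infty$ according as $\lambda<1$, $\lambda=1$ or $\lambda>1$, and
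$\lambda^{-\infty}=1/\lambda^\infty$. For $p\in[-\infty,\infty]$ and a
measurable, eventually positive function $U$, we write $U\in\RV_p$ if
$U(\lambda x)/U(x)\to\lambda^p$ as $x\to\infty$, for every $\lambda>0$. The
class $\RV^0_p$ is defined by the same limit as $x\to0_+$. We write $U\sim V$ if
$U/V\to1$.

Call $U:[b,\infty)\to\R$, with $b>0$, \emph{admissible} if it is locally bounded
and tends to $\infty$. Its generalized inverse is the positive nondecreasing
function $U^\leftarrow(y):=\inf\{x\ge b\mid U(x)>y\}$.

The next two lemmas are convenient forms of classical facts; compare
\cite[Proposition~1.3.6, Theorems~1.5.12 and~2.4.7]{BGT87} and \cite{DT07}.

\begin{lemma}[Growth]\label{lem:growth}
Let $U:[b,\infty)\to(0,\infty)$ be nondecreasing. If
$U(\lambda x)/U(x)\to\ell\in[1,\infty]$ for some $\lambda>1$, then
$\ln U(x)/\ln x\to\ln\ell/\ln\lambda$ as $x\to\infty$.
\end{lemma}
\begin{proof}
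The increments of $a_n:=\ln U(\lambda^n)$ tend to $\ln\ell$, so
$a_n/n\to\ln\ell$. For $\lambda^n\le x<\lambda^{n+1}$ we have
$a_n\le\ln U(x)\le a_{n+1}$, while $(\ln x)/n\to\ln\lambda$.
\end{proof}

\begin{lemma}[Inversion]\label{lem:inverse}
Let $U,V$ be admissible and let $\theta\in[0,\infty]$. Suppose that, for each
fixed $\lambda>0$ and all large $x$,
\[
V(\lambda x)\ge U(x)\ \text{ if }\lambda>\theta,\qquad
V(\lambda x)\le U(x)\ \text{ if }\lambda<\theta.
\]
Then $V^\leftarrow(y)/U^\leftarrow(y)\to\theta$ as $y\to\infty$. In particular,
if $U$ is admissible and $U\in\RV_p$ with $p\in[0,\infty]$, then
$U^\leftarrow\in\RV_{1/p}$.
\end{lemma}
\begin{proof}
Let $\lambda>\theta$. By local boundedness, when $y$ is large, every $x$ with
$U(x)>y$ is large and thus satisfies $V(\lambda x)>y$. Hence
$V^\leftarrow(y)\le\lambda U^\leftarrow(y)$. If $0<\lambda<\theta$, then
$U(x/\lambda)\ge V(x)$ for large $x$, and the same argument gives
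$U^\leftarrow(y)\le V^\leftarrow(y)/\lambda$. This proves the limit.

For the last assertion, fix $c>0$ with $c\ne1$ and take $V=U/c$. Then
$V^\leftarrow(y)=U^\leftarrow(cy)$ and $V(\lambda x)/U(x)\to\lambda^p/c$, so the
hypothesis holds with $\theta=c^{1/p}$.
\end{proof}

\section{Convergence rates under Karamata regularity}\label{sec:rates}

For operators $T_1,\ldots,T_m$ with common fixed point set $F\ne\emptyset$, we
denote the largest residual by $d(x):=\max_i\|x-T_ix\|$.

\begin{definition}[{\cite[Definition~3.1]{LL24}}]\label{def:jkr}
The $T_i$ are \emph{jointly Karamata regular} over a bounded set $B$, with
\emph{regularity function} $\psi:\R_+\to\R_+$, if
\begin{enumerate}
\item[\rm(i)] $\dist(x,F)\le\psi(d(x))$ for all $x\in B$;
\item[\rm(ii)] $\psi$ is nondecreasing and $\psi(0_+)=\psi(0)=0$;
\item[\rm(iii)] $\psi\in\RV^0_\rho$ for some $\rho\in[0,1]$.
\end{enumerate}
\end{definition}

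\subsection{The general convergence theorem}\label{sec:general}

Let $T_i=(1-\alpha)I+\alpha R_i$ be as in \eqref{eq:problem}, with each $R_i$
nonexpansive. Consider the iteration
\begin{equation}\label{eq:alg}
x^{k+1}=\sum_{i=1}^mw_i^kT_ix^k,\qquad w_i^k\ge0,\qquad\sum_{i=1}^mw_i^k=1,
\end{equation}
in which every nonzero weight is at least a fixed number $\nu>0$.

\begin{theorem}\label{theo:rate}
Every sequence $\{x^k\}$ generated by \eqref{eq:alg} is bounded. Suppose that
\begin{enumerate}
\item[\rm(a)] $\psi$ satisfies items {\rm(i)} and {\rm(ii)} of
Definition~\ref{def:jkr} for a set $B$ containing $\{x^k\}$;
\item[\rm(b)] there is an integer $s\ge1$ such that, for all $i$ and $k$, we
have $w_i^j>0$ for some $j\in\{k,\ldots,k+s-1\}$.
\end{enumerate}
Fix $a,\delta>0$ and a constant
\[
K\ge K_0:=\frac{\alpha}{\nu}+\frac{4s\alpha^2}{1-\alpha},
\]
and let $\phi(t):=\psi^2(\sqrt{Kt})$ for $t\in(0,a]$. Then $\{x^k\}$ converges
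to a point of $F$. Either the convergence is finite, or
$\Phi_\phi(0_+)=\infty$ and
\begin{equation}\label{eq:rate}
\dist(x^k,F)\le
\sqrt{\Phi_\phi^{-1}\big(\Phi_\phi(\dist^2(x^0,F))+\lfloor k/s\rfloor\big)},
\qquad\forall\,k\in\N.
\end{equation}
\end{theorem}

\begin{proof}
Put $u_k:=\dist^2(x^k,F)$ and $\Delta_k:=u_k-u_{k+s}$. The point $x^{k+1}$ is
the barycenter of $x^k$, with weight $1-\alpha$, and of the points $R_ix^k$,
with weights $\alpha w_i^k$. Their variance is
\[
v_k:=(1-\alpha)\|x^k-x^{k+1}\|^2+\alpha\sum_{i=1}^mw_i^k\|R_ix^k-x^{k+1}\|^2.
\]
For $z\in F$, all these points lie within distance $\|x^k-z\|$ of $z$, so
\eqref{eq:var} gives
\begin{equation}\label{eq:descent}
\|x^{k+1}-z\|^2+v_k\le\|x^k-z\|^2.
\end{equation}
Thus $\{x^k\}$ is bounded, and taking the infimum over $z$ gives
$v_k\le u_k-u_{k+1}$.

Given $i$ and $k$, choose $j$ as in (b), so that $w_i^j\ge\nu$. We go from $x^k$
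to $R_ix^k$ through $x^{j+1}$ and $R_ix^j$. By the nonexpansiveness of $R_i$ and
the Cauchy--Schwarz inequality,
\begin{align*}
\|x^k-R_ix^k\|
&\le\|x^k-x^{j+1}\|+\|x^{j+1}-R_ix^j\|+\|x^j-x^k\|\\
&\le\|R_ix^j-x^{j+1}\|+2\sum_{l=k}^{j}\|x^l-x^{l+1}\|\\
&\le\Big(\frac1{\alpha\nu}+\frac{4s}{1-\alpha}\Big)^{1/2}
\Big(\alpha\nu\|R_ix^j-x^{j+1}\|^2
+(1-\alpha)\sum_{l=k}^{j}\|x^l-x^{l+1}\|^2\Big)^{1/2}.
\end{align*}
The expression in the last parentheses is at most $v_k+\cdots+v_j\le\Delta_k$.
Since $I-T_i=\alpha(I-R_i)$, we obtain $d(x^k)\le\sqrt{K_0\Delta_k}$. By (a),
\begin{equation}\label{eq:rec}
u_k\le\psi^2(\sqrt{K\Delta_k}).
\end{equation}

If some $u_k$ is zero, then $x^k\in F$ and the sequence is constant from then
on. Suppose that all $u_k$ are positive. By \eqref{eq:rec}, $\phi(t)<u_k$
implies $t<\Delta_k$. Hence $\phi^-(u_k)\le\Delta_k$, and
\[
\Phi_\phi(u_{k+s})-\Phi_\phi(u_k)
=\int_{u_{k+s}}^{u_k}\frac{dt}{\phi^-(t)}
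\ge\frac{\Delta_k}{\phi^-(u_k)}\ge1.
\]
As $\Phi_\phi(u_k)$ is nondecreasing in $k$, it follows that
$\Phi_\phi(u_k)\ge\Phi_\phi(u_0)+\lfloor k/s\rfloor$. This forces $u_k\to0$ and
$\Phi_\phi(0_+)=\infty$. The decreasing function $\Phi_\phi^{-1}$ is therefore
defined on $[\Phi_\phi(u_0),\infty)$, and applying it gives \eqref{eq:rate}.

Finally, \eqref{eq:descent} gives $\|x^l-x^k\|\le2\|x^k-z\|$ for all $l\ge k$
and $z\in F$. So $\|x^l-x^k\|\le2\sqrt{u_k}\to0$, and $\{x^k\}$ is a Cauchy
sequence whose limit lies in the closed set $F$.
\end{proof}

\begin{remark}[Recovering the original statement]
Theorem~3.7 of \cite{LL24} is the case in which $\psi$ also satisfies item
{\rm(iii)} of Definition~\ref{def:jkr}, $a>\dist^2(x^0,F)$ and
\[
K=\frac{2\alpha(1+4\nu s)}{\nu(1-\alpha)}
=\frac{2\alpha}{\nu(1-\alpha)}+\frac{8s\alpha}{1-\alpha}>2K_0.
\]
For alternating projections, where $\alpha=1/2$, $\nu=1$ and $s=2$, this
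constant is $18$, while $K_0=9/2$. Our proof applies without change when $\E$ is
a real Hilbert space.
\end{remark}

\subsection{Rates from the index}

In the rest of this section, $f:(0,a]\to(0,\infty)$ is nondecreasing,
$f(0_+)=0$, and $f\in\RV^0_\rho$ with $\rho\in[0,1]$. Put
$p:=1/\rho-1\in[0,\infty]$ and, for $x\ge1/\delta$,
\begin{equation}\label{eq:gG}
g(x):=\frac1{xf^-(1/x)},\qquad
G(x):=\Phi_f(1/x)=\int_{1/\delta}^xg(t)\,\frac{dt}{t}.
\end{equation}
The function $U(x):=1/f(1/x)$ is admissible and lies in $\RV_\rho$, and the
definitions give $xg(x)=U^\leftarrow(x)$. Hence $xg(x)$ is nondecreasing and $g$
is locally bounded. Applying Lemma~\ref{lem:inverse} to $U$, and then
Lemma~\ref{lem:growth} to $U^\leftarrow$, we get
\begin{equation}\label{eq:g}
g\in\RV_p,\qquad \ln g(x)/\ln x\to p.
\end{equation}
Also, if $f(t)\ge ct$ near $0$ for some $c>0$, then $f^-(y)\le y/c$ near $0$,
and likewise with both inequalities reversed. Thus
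\begin{equation}\label{eq:linear}
\begin{aligned}
f(t)\ge ct\text{ near }0&\quad\Longrightarrow\quad
g(x)\ge c\text{ for large }x,\\
f(t)\le ct\text{ near }0&\quad\Longrightarrow\quad
g(x)\le c\text{ for large }x.
\end{aligned}
\end{equation}

\begin{theorem}[{cf.\ \cite[Theorem~3.10]{LL24}}]\label{theo:index}
We have $\Phi_f(0_+)=\infty$ if $\rho<1$, or if $f(t)\ge ct$ near $0$ for some
$c>0$. Whenever $\Phi_f(0_+)=\infty$,
\[
\Phi_f\in\RV^0_{1-1/\rho},\qquad
\Phi_f^{-1}\in\RV_{-\rho/(1-\rho)},\qquad
\lim_{y\to\infty}\frac{\ln\Phi_f^{-1}(y)}{\ln y}=-\frac{\rho}{1-\rho}.
\]
In particular, $\Phi_f^{-1}(y)=o(y^{-r})$ for $r<\rho/(1-\rho)$, and
$y^{-r}=o(\Phi_f^{-1}(y))$ for $r>\rho/(1-\rho)$.
\end{theorem}
\begin{proof}
Under either of the first two conditions, $g$ is eventually bounded away from
zero, by \eqref{eq:g} or \eqref{eq:linear}. So the integral in \eqref{eq:gG}
diverges.

Now suppose that $G(x)\to\infty$, and fix $\lambda>0$ and a large $b$. Up to
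additive constants, $G(\lambda x)$ and $G(x)$ are the integrals over $[b,x]$ of
$g(\lambda t)/t$ and $g(t)/t$. The ratio of these positive integrands tends to
$\lambda^p$ and the second integral diverges. Hence
$G(\lambda x)/G(x)\to\lambda^p$, that is,
\begin{equation}\label{eq:G}
G\in\RV_p,
\end{equation}
or equivalently $\Phi_f\in\RV^0_{-p}$. Since $G$ is continuous and strictly
increasing, $G^\leftarrow=1/\Phi_f^{-1}$ on $[0,\infty)$.
Lemmas~\ref{lem:inverse} and~\ref{lem:growth} give $G^\leftarrow\in\RV_{1/p}$
and $\ln G^\leftarrow(y)/\ln y\to1/p=\rho/(1-\rho)$.
\end{proof}

\begin{corollary}
In Theorem~\ref{theo:rate}, suppose that $\psi\in\RV^0_\rho$ with
$\rho\in[0,1]$ and that the convergence is not finite. Then all conclusions of
Theorem~\ref{theo:index} hold for $f=\phi$.
\end{corollary}
\begin{proof}
We have $\phi(\lambda t)/\phi(t)\to(\sqrt\lambda)^{2\rho}=\lambda^\rho$ as
$t\to0_+$, and Theorem~\ref{theo:rate} gives $\Phi_\phi(0_+)=\infty$.
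\end{proof}

This is \cite[Theorem~3.11]{LL24}, without its assumption that $B$ is closed and
connected when $\rho=1$.

\subsection{Sharper rates}

The next result contains \cite[Theorem~3.14]{LL24}. There, the first assertion
of (i) is obtained only under the additional hypothesis on $\ln g$.

\begin{theorem}\label{theo:tight}
With $f$ and $g$ as above, the following hold as $y\to\infty$.
\begin{enumerate}
\item[\rm(i)] If $\rho=0$, then $\Phi_f^{-1}(y)\sim1/g^\leftarrow(y)$. If in
addition $\ln g\in\RV_q$ with $q>0$, then $g$ may be replaced by
$\widehat g(x):=x^\beta g(x)$ for any $\beta\in\R$.
\item[\rm(ii)] If $0<\rho<1$, then
$\Phi_f^{-1}(y)\sim1/g^\leftarrow\big((1/\rho-1)y\big)$.
\item[\rm(iii)] Let $\rho=1$. If $f(t)/t\to\infty$ as $t\to0_+$, then
$\Phi_f^{-1}(y)\,g^\leftarrow(y)\to\infty$. If $f(t)/t$ has a finite positive
limit, then $\tau_1c_1^y\le\Phi_f^{-1}(y)\le\tau_2c_2^y$ for large $y$, with
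constants $\tau_1,\tau_2>0$ and $0<c_1<c_2<1$.
\end{enumerate}
\end{theorem}
\begin{proof}
Theorem~\ref{theo:index} applies in every case, so $G$ is admissible,
\eqref{eq:G} holds and $\Phi_f^{-1}=1/G^\leftarrow$. By \eqref{eq:g} and
\eqref{eq:linear}, $g$ is admissible whenever $g^\leftarrow$ appears in the
statement. We use the sandwich from the usual proof of the monotone density
theorem \cite[Theorem~1.7.2]{BGT87}. Since $tg(t)$ is nondecreasing and
$\int_x^{\lambda x}t^{-2}dt=(1-1/\lambda)/x$, for $\lambda>1$ we have
\begin{equation}\label{eq:sandwich}
(1-1/\lambda)\,g(x)\le G(\lambda x)-G(x)\le(\lambda-1)\,g(\lambda x).
\end{equation}

Let $\rho=0$, so that $G\in\RV_\infty$. For $\lambda>1$, \eqref{eq:sandwich}
gives
\[
\frac{g(\lambda x)}{G(x)}\ge\frac{G(\lambda x)/G(x)-1}{\lambda-1}\to\infty,
\qquad
\frac{g(x/\lambda^2)}{G(x)}\le\frac{G(x/\lambda)}{(1-1/\lambda)G(x)}\to0.
\]
Lemma~\ref{lem:inverse} with $\theta=1$ yields $g^\leftarrow\sim G^\leftarrow$.
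Next, $\ln\widehat g\sim\ln g$ by \eqref{eq:g}, so $\widehat g$ is admissible.
If $\ln g\in\RV_q$ with $q>0$, then
$\ln\widehat g(\lambda x)/\ln g(x)\to\lambda^q$ for all $\lambda>0$, and the
same lemma yields $\widehat g^{\,\leftarrow}\sim g^\leftarrow$. This proves (i).

Let $\rho>0$, so that $p$ is finite. Dividing the first inequality of
\eqref{eq:sandwich} by $G(x)$ and the second by $G(\lambda x)$, we obtain
\[
\frac{1-\lambda^{-p}}{\lambda-1}\le\liminf_{x\to\infty}\frac{g(x)}{G(x)}
\le\limsup_{x\to\infty}\frac{g(x)}{G(x)}\le\frac{\lambda^p-1}{1-1/\lambda}.
\]
Letting $\lambda\downarrow1$ shows that $g/G\to p$. Hence
$g(\lambda x)/G(x)\to p\lambda^p$ for every $\lambda>0$. If $p>0$, then
Lemma~\ref{lem:inverse} with $(U,V,\theta)=(G,g/p,1)$ gives (ii). If $p=0$, the
choice $(G,g,\infty)$ gives the first part of (iii).

For the second part, \eqref{eq:linear} provides $0<c<c'$ with $c\le g(x)\le c'$
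for large $x$. Integrating, we get $c\ln x-M\le G(x)\le c'\ln x+M$ for some $M$
and all large $x$. At $x=1/\Phi_f^{-1}(y)$ this reads
$e^{-(y+M)/c}\le\Phi_f^{-1}(y)\le e^{-(y-M)/c'}$.
\end{proof}

\section{Definable operators}\label{sec:definable}

We identify $\E$ with $\R^n$ and fix an $o$-minimal structure on the real field,
with real parameters allowed. Two standard facts will be used
\cite[Chapters~1 and~3]{Dri98}. First, a function described by a first-order
formula in definable sets and functions is definable. Second, a definable
function of one variable is eventually monotone, and so has a limit in
$[-\infty,\infty]$ at infinity. An operator $T$ is \emph{quasi-nonexpansive} if
$\|Tx-z\|\le\|x-z\|$ for all $x\in\E$ and $z\in\Fix T$.

\begin{theorem}[{\cite[Theorem~5.5]{LL24}}]
Let $T_1,\ldots,T_m:\E\to\E$ be continuous, quasi-nonexpansive and definable,
with common fixed point set $F\ne\emptyset$. Then they are jointly Karamata
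regular over every bounded set $B$. If $F\ne\E$, then for every sufficiently
large $r$ a regularity function is
\[
\psi(t):=\max\{\dist(x,F)\mid\|x\|\le r,\ d(x)\le t\}.
\]
\end{theorem}

The function $\psi$, its lower bound and the use of eventual monotonicity are
taken from \cite{LL24}. The simplification is in the last step, where
Lemma~\ref{lem:growth} proves regular variation and locates the index at once.

\begin{proof}
If $F=\E$, take $\psi(t)=t$. Otherwise, let $r$ be so large that the ball
$D:=\{x\mid\|x\|\le r\}$ contains $B$, a point of $F$ and a point outside $F$.
The maximum defining $\psi$ is taken over a nonempty compact set. By
construction, $\psi$ is nondecreasing, $\psi(0)=0$, and item (i) of
Definition~\ref{def:jkr} holds. For $\varepsilon>0$, the continuous function $d$
is positive on the compact set $\{x\in D\mid\dist(x,F)\ge\varepsilon\}$, hence
bounded away from zero there. So $\psi(0_+)=0$, and item (ii) holds.

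Quasi-nonexpansiveness gives $d(x)\le2\dist(x,F)$, and $d$ takes all small
positive values on the connected set $D$. Hence $t/2\le\psi(t)\le1$ for small
$t$. The nondecreasing function $U(x):=1/\psi(1/x)$ thus satisfies
$1\le U(x)\le2x$ for large $x$.

Since $U$ is definable, $\ell(\lambda):=\lim_{x\to\infty}U(\lambda x)/U(x)$
exists in $[1,\infty]$ for every $\lambda>1$. By Lemma~\ref{lem:growth},
\[
\frac{\ln\ell(\lambda)}{\ln\lambda}
=\lim_{x\to\infty}\frac{\ln U(x)}{\ln x}=:\rho\in[0,1],
\]
and $\rho$ does not depend on $\lambda$. Therefore
$U(\lambda x)/U(x)\to\lambda^\rho$ for $\lambda>1$, and taking reciprocals gives
the same for $\lambda<1$. This says that $\psi\in\RV^0_\rho$.
\end{proof}

\end{document}
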